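# Which Decision Rules Have Strictly Proper Scoring Rules?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision maker asks a risk-neutral expert to forecast the result of each of finitely many actions, takes one action, and observes one of finitely many outcomes. Chen and Kash [2] described the proper scoring rules for this problem in terms of convex functions with constrained subgradients. They left open which decision rules admit a strictly proper one. We answer this question for all decision rules, with no continuity or measurability assumption. A strictly proper scoring rule exists exactly when no two distinct forecasts can both be steered arbitrarily close to their midpoint by undetectable random steps. We construct from the decision rule a single generalization of the quadratic scoring rule that is strictly proper whenever any scoring rule is. We prove the analogous theorem for bounded payments, and we characterize the decision rules that have quasi-strictly proper scoring rules. Finally, with two actions and 24 outcomes, existence is undecidable for decision rules defined by linear inequalities. With quadratic inequalities it is also undecidable for bounded payments.

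**Keywords:** Information Elicitation, Proper Scoring Rules, Decision Rules, Martingales, Undecidability

## 1. INTRODUCTION

Forecasts are often bought in order to choose an action. A hospital, for instance, may ask an expert for the chance of recovery under each of several treatments. Only the forecast for the chosen treatment can be checked, and the report itself influences that choice. Whether the expert can be given a strict incentive to be honest therefore depends on the *decision rule*, the map from reports to distributions over actions.

The main theorem of Chen and Kash [2] matches strictly proper scoring rules with strictly convex functions that have a subgradient, at every report, vanishing on the actions not taken there. It does not say whether such a function exists for a given decision rule, or how to find one. They give one sufficient condition for existence and one for non-existence, and pose the remaining cases as their Open Problem 1.

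*Our main result removes the unknown convex function from this characterization. For every decision rule we give a formula for one function that works whenever any function does, and a necessary and sufficient condition for it to work.* The condition involves only the decision rule. The result holds for regular scoring rules, which may assign a score of $-\infty$ to an outcome declared impossible. It also holds, with a different condition, for bounded scoring rules.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states and proves the main theorem, which Section 5 applies to explicit families of decision rules. Section 6 characterizes the penalties for misreporting that a decision rule can support, and so settles quasi-strict properness as well. Section 7 shows that no algorithm can test these conditions in general, and Section 8 concludes.

## 2. BACKGROUND AND RELATED WORK

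When the forecast does not affect what is observed, proper scoring rules correspond to convex functions and their subgradients [16, 6]. Othman and Sandholm [11] introduced decision rules and showed that deterministic ones have no strictly proper scoring rules. Chen and Kash proved the following extension of the convex characterization. The notation is defined in Section 3.

**THEOREM 2.1 (CHEN AND KASH [2], THEOREM 4.1).** *A regular scoring rule $S$ is (strictly) proper for $D$ if and only if there are a (strictly) convex function $G$ and subgradients $G'(P)$, with $G'_{i,o}(P)=0$ whenever $D_i(P)=0$, such that*

$$S_{i,o}(P)=G(P)-G'(P):P+\frac{G'_{i,o}(P)}{D_i(P)}\qquad\text{whenever }D_i(P)>0. \tag{1}$$

They deduce that a strictly proper rule exists if $D$ always has full support. They also deduce that none exists if two distinct reports lead to the same distribution over actions and agree on its support.

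The closest subsequent work is by Chen, Kash, Ruberry, and Shnayder [3, 4]. They show that strictly proper decision markets need full support. For a single expert, they show that strict properness forces the reports without full support to be nowhere dense. That condition is not sufficient. Frongillo and Kash [5] extend the convex characterization to arbitrary affine scores and non-convex type spaces, again in terms of a convex function that must be supplied. Other papers change the problem by asking for a recommendation [4, 10] or by making several experts compete [8].

Our methods have several precedents. Rochet [14] constructs incentive payments by optimizing over chains of misreports. Rahman [13] extends Rochet's theorem to a principal who observes a signal, and characterizes implementability by comparing the profit from a deviation with its detectability. Our Theorem 6.1 is a result of this kind. Weak implementability is trivial in our model, however, since a constant payment is proper. The difficulty is to obtain strictness at a continuum of reports with no prescribed margin. Building a convex function by optimizing over martingales is familiar from Pisier's renorming theorem [12]. Seeking a convex function compatible with given comparisons is akin to the concavifiability problem studied by Kannai [9].

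## 3. OUR MODEL

We use the model of [2]. There are actions $\mathcal A=\{1,\dots,n\}$ and a set $\mathcal O$ of $m\ge2$ outcomes. A report is a matrix $P\in\mathcal P=\Delta(\mathcal O)^n$, whose row $P_i$ is the forecast for action $i$. We write $P:Q=\sum_{i,o}P_{i,o}Q_{i,o}$ and $\|P\|^2=P:P$. Segments always have distinct endpoints, and $0\cdot(\pm\infty)=0$.

A decision rule is an arbitrary map $D:\mathcal P\to\Delta(\mathcal A)$, and $\sigma(P)$ denotes the support of $D(P)$. A scoring rule pays $S_{i,o}(Q)\in\mathbb R\cup\{-\infty\}$ when the report is $Q$, the action is $i$, and the outcome is $o$. It is *regular* if $S_{i,o}(Q)$ is finite whenever $Q_{i,o}>0$, and *bounded* if $\sup_{i,o,Q}|S_{i,o}(Q)|<\infty$. Let $\mathcal S_\infty$ be the class of regular rules and $\mathcal S_1$ the class of bounded rules.

An expert who believes $P$ and reports $Q$ expects to receive

$$V(P,Q)=\sum_{i,o}D_i(Q)P_{i,o}S_{i,o}(Q).$$

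The *value function* of $S$ is $G(P)=V(P,P)$, and her *loss* is $L(P,Q)=G(P)-V(P,Q)$. To measure what can be seen after the report $Q$, define a seminorm on $n\times m$ matrices by

$$\|Y\|_Q=\sum_{i,o}D_i(Q)\,|Y_{i,o}|.$$

Thus $\|P-Q\|_Q=0$ means that $P$ and $Q$ agree in the rows $\sigma(Q)$.

**DEFINITION 3.1.** *A regular scoring rule is* proper *if $L\ge0$. A proper rule is* strictly proper *if $L(P,Q)>0$ whenever $P\ne Q$, and* quasi-strictly proper *if $L(P,Q)>0$ whenever $\|P-Q\|_Q>0$.*

Suppose an expert with a random belief $X$ always reports $Q$. Then $\|\mathbb EX-Q\|_Q$ is the $\ell_1$ distance between the resulting distribution of action-outcome pairs and the one that $Q$ predicts. If it is zero, the misreporting is undetectable. We study chains of such steps.

**DEFINITION 3.2.** *A* path from $P$ *is a finite sequence $\mathbf X=(X_0,\dots,X_T)$ of random reports, each taking finitely many values, with $X_0=P$. Its* exposure *is*

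$$e(\mathbf X)=\sum_{t<T}\mathbb E\,\big\|\mathbb E[X_{t+1}\mid X_0,\dots,X_t]-X_t\big\|_{X_t}.$$

*The path is* silent *if $e(\mathbf X)=0$.*

At each step of a silent path, the rows in the current support move as a martingale and the other rows move freely. Repeating the last report adds no exposure, so paths can always be padded to a common length.

**DEFINITION 3.3.** *For $\kappa\in\{1,\infty\}$, the* steering distance *from $P$ to $R$ is*

$$d_\kappa(P,R)=\inf\big\{\kappa\,e(\mathbf X)+\mathbb E\|X_T-R\|\;:\;\mathbf X\text{ is a path from }P\big\}.$$

*For distinct reports $P,Q$ with midpoint $M$, let*

$$\delta_\kappa(P,Q)=\tfrac12\big(d_\kappa(P,M)+d_\kappa(Q,M)\big).$$

Only silent paths matter for $d_\infty$, which therefore depends only on the supports of $D$. The distance $d_1$ depends on the probabilities as well.

## 4. CHARACTERIZING DECISION RULES WITH STRICTLY PROPER SCORING RULES

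Let $\mu$ be the uniform probability measure on $\mathcal P$, and define

$$G_\kappa(P)=\int_{\mathcal P}d_\kappa(P,R)^2\,d\mu(R).$$

The integral exists because $d_\kappa(P,R)$ is 1-Lipschitz in $R$ and $0\le d_\kappa(P,R)\le\|P-R\|\le\sqrt{2n}$. Our main theorem says that $G_\kappa$ fails to be strictly convex only on segments where the value function of every proper rule is constant.

**THEOREM 4.1.** *Let $D$ be any decision rule, and let $\kappa\in\{1,\infty\}$.*

*(a) $G_\kappa$ is the value function of a proper rule $S^\kappa\in\mathcal S_\kappa$.*

*(b) Let $P\ne Q$ have midpoint $M$, and put $\delta=\delta_\kappa(P,Q)$. If $\delta=0$, the value function of every proper rule in $\mathcal S_\kappa$ is constant on $[P,Q]$. If $\delta>0$, then*

$$\frac{G_\kappa(P)+G_\kappa(Q)}2-G_\kappa(M)\ \ge\ \frac{\delta^2}{2}\,\mu\{R:\|R-M\|\le\delta/4\}\ >\ 0. \tag{2}$$

*(c) The following are equivalent:*

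1. *Some rule in $\mathcal S_\kappa$ is strictly proper for $D$.*
2. *$S^\kappa$ is strictly proper for $D$.*
3. *$\delta_\kappa(P,Q)>0$ for all $P\ne Q$.*

The proof uses three lemmas. The first describes value functions without reference to subgradients. It includes a prescribed loss, which we need in Section 6. A *margin* is a function $w:\mathcal P^2\to[0,\infty)$ with $w(Q,Q)=0$ for all $Q$.

**LEMMA 4.1.** *Let $G:\mathcal P\to\mathbb R$, let $w$ be a margin, and for $B\in(0,\infty]$ consider the condition*

$$G(Q)\le\mathbb E[G(X)-w(X,Q)]+B\,\|\mathbb EX-Q\|_Q \tag{3}$$

*for all reports $Q$ and all finitely valued random reports $X$. Then $G$ is the value function of a regular rule with $L\ge w$ if and only if (3) holds with $B=\infty$. It is the value function of a bounded rule with $L\ge w$ if and only if (3) holds for some finite $B$.*

PROOF. If $L\ge w$, then $V(\mathbb EX,Q)=\mathbb E\,V(X,Q)\le\mathbb E[G(X)-w(X,Q)]$. The left side equals $G(Q)$ when $\|\mathbb EX-Q\|_Q=0$. If $|S|\le B$, it is always at least $G(Q)-B\|\mathbb EX-Q\|_Q$. This proves necessity in both cases.

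For sufficiency, we fix $Q$ and construct its scores. First let $B$ be finite. For $Y\in\mathbb R^{n\times m}$ put

$$h(Y)=\inf_X\big\{\mathbb E[G(X)-w(X,Q)]+B\|\mathbb EX-Y\|_Q\big\}.$$

By (3), $h(Y)\ge G(Q)-B\|Y-Q\|_Q$. Taking $X$ constant gives $h(P)\le G(P)-w(P,Q)$ for $P\in\mathcal P$. So $h$ is finite and $h(Q)=G(Q)$. It is $B$-Lipschitz for $\|\cdot\|_Q$, and mixing random reports shows that it is convex. Hence it has a subgradient $g$ at $Q$, and $|g_{i,o}|\le BD_i(Q)$. Following (1), set

$$S_{i,o}(Q)=G(Q)-g:Q+g_{i,o}/D_i(Q)\qquad(i\in\sigma(Q)), \tag{4}$$

and set the other scores to zero. Then

$$V(P,Q)=G(Q)+g:(P-Q)\le G(P)-w(P,Q), \tag{5}$$

with equality at $P=Q$. Moreover $|S_{i,o}(Q)|\le|G(Q)|+2B$. Finally, $G$ is bounded, since (3) gives $G(Q)\le G(P)+2B$ for all $P,Q$.

Now let $B=\infty$. Let $F$ be the set of reports $P$ such that $P_{i,o}=0$ whenever $i\in\sigma(Q)$ and $Q_{i,o}=0$. Let $\pi$ restrict a matrix to the rows $\sigma(Q)$. On $\pi(F)$ define

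$$h(y)=\inf\{\mathbb E[G(X)-w(X,Q)]:\pi(\mathbb EX)=y\}.$$

This function is convex and satisfies $h(\pi P)\le G(P)-w(P,Q)$ for $P\in F$. By (3), $h(\pi Q)=G(Q)$. Since $\pi Q$ lies in the relative interior of $\pi(F)$, the function $h$ is nowhere $-\infty$ and has a subgradient $g$ at $\pi Q$. Extend $g$ by zero rows and use (4), but replace the score by $-\infty$ when $i\in\sigma(Q)$ and $Q_{i,o}=0$. The resulting rule is regular. Relation (5) holds for $P\in F$, and $V(P,Q)=-\infty$ for $P\notin F$. □

Call $G$ *$B$-admissible* if (3) holds with $w=0$. Equivalently, $G$ is convex and

$$G(Q)\le G(P)+B\|P-Q\|_Q\qquad\text{for all }P,Q. \tag{6}$$

We abbreviate $\infty$-admissible to *admissible*. So a convex function is admissible when it never decreases on changing the rows of a report $Q$ outside $\sigma(Q)$.

Applying (3) at each step of a path, conditionally on the past, gives

$$G(X_0)+\mathbb E\sum_{t<T}w(X_{t+1},X_t)\le\mathbb E\,G(X_T)+B\,e(\mathbf X). \tag{7}$$

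The second lemma is standard.

**LEMMA 4.2.** *Let $S$ be proper with value function $G$, and let $M$ be the midpoint of $[P,Q]$. If $L(P,Q)=0$, then $G$ is affine on $[P,Q]$. If $G$ is affine on $[P,Q]$, then $L(P,M)=0$. Hence $S$ is strictly proper if and only if $G$ is strictly convex.*

PROOF. In the first case, $V(\cdot,Q)$ is an affine minorant of the convex function $G$ on the segment, and it touches $G$ at both ends. In the second case, $V(P,M)+V(Q,M)=2G(M)=G(P)+G(Q)$, so the nonnegative losses $L(P,M)$ and $L(Q,M)$ sum to zero. □

**LEMMA 4.3.** *For each $R$, the function $d_\kappa(\cdot,R)$ is $\kappa$-admissible. If $d_\kappa(P,R)=0$, then $G(P)\le G(R)$ for the value function $G$ of every proper rule in $\mathcal S_\kappa$.*

PROOF. From $\theta P'+(1-\theta)P''$, a path can move to $P'$ or $P''$ with probabilities $\theta$ and $1-\theta$, with no exposure. It can then follow a nearly optimal path from the report it has reached. This proves convexity. Prefixing a deterministic step from $Q$ to $P$ adds exposure $\|P-Q\|_Q$, which proves (6).

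For the second claim we must allow for discontinuities of $G$ on the boundary of $\mathcal P$. A one-sided bound is enough. Let $H$ be the maximum of $G$, which is attained at a vertex, and let $r$ be the least positive entry of $R$. Given $Y\in\mathcal P$, put $s=\|Y-R\|/r$. If $0<s\le1$, then $R+(Y-R)/s\in\mathcal P$, so convexity gives $G(Y)\le G(R)+s(H-G(R))$. This inequality is trivial for the other values of $s$. Thus, for a finite constant $C$,

$$G(Y)\le G(R)+C\|Y-R\|\qquad\text{for all }Y\in\mathcal P.$$

By Lemma 4.1, $G$ is $B$-admissible, with $B$ finite if $\kappa=1$. By (7), every path from $P$ satisfies

$$G(P)-G(R)\le B\,e(\mathbf X)+C\,\mathbb E\|X_T-R\|.$$

If $d_\kappa(P,R)=0$, the right side can be made arbitrarily small. □

PROOF OF THEOREM 4.1. (a) The function $d_\kappa(\cdot,R)$ is $\kappa$-admissible with values in $[0,\sqrt{2n}]$. Its square is therefore $2\sqrt{2n}\,\kappa$-admissible, and so is the average $G_\kappa$. Apply Lemma 4.1.

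(b) If $\delta=0$, Lemma 4.3 gives $G(P)\le G(M)$ and $G(Q)\le G(M)$. A convex function satisfying these inequalities is constant on $[P,Q]$.

Suppose $\delta>0$. By convexity, the quantity

$$\tfrac12\big(d_\kappa(P,R)^2+d_\kappa(Q,R)^2\big)-d_\kappa(M,R)^2$$

is nonnegative for every $R$. If $\|R-M\|\le\delta/4$, the average of $d_\kappa(P,R)$ and $d_\kappa(Q,R)$ is at least $3\delta/4$, while $d_\kappa(M,R)\le\delta/4$. The quantity is then at least $(3\delta/4)^2-(\delta/4)^2=\delta^2/2$. Integrating gives (2).

(c) Clearly 2 implies 1. By (b) and Lemma 4.2, 1 implies 3 and 3 implies 2. □

Three examples illustrate the theorem. With two actions and two outcomes, we write a report as the pair $(x,y)$ of success probabilities.

- If $D$ always has full support, silent paths are martingales. Jensen's inequality gives $d_\infty(P,R)=\|P-R\|$. So $G_\infty$ is $\|P\|^2$ plus an affine function, as for the quadratic scoring rule.

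- Let $D$ take action 1 at $(x,\frac13)$ for rational $x$ and at $(x,\frac23)$ for irrational $x$, and toss a fair coin elsewhere. Neither of the two conditions in [2] applies, and the exceptional reports are nowhere dense. The report $(\frac12,\frac13)$ moves silently to $(\frac12,\frac12)$. The report $(\frac12,\frac23)$ can split into $(\frac12\pm\varepsilon,\frac23)$ with $\varepsilon$ irrational, and then move silently to $(\frac12\pm\varepsilon,\frac12)$. Letting $\varepsilon\to0$ shows that no strictly proper rule exists.

- Let $D_2(x,y)=x/2$ for $x>0$, and let $D_2(0,y)=\frac12$. This rule has full support. The path $(0,y),(\varepsilon,y),(\varepsilon,y')$ has exposure at most $2\varepsilon$, so $d_1((0,y),(0,y'))=0$ for all $y,y'$. Strictly proper rules exist, but none is bounded.

## 5. STRICT PROPERNESS

We now ask what the set $\mathcal Z=\{P:\sigma(P)\ne\mathcal A\}$ can look like when a strictly proper rule exists. First, it must be small in measure as well as nowhere dense.

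**COROLLARY 5.1.** *If $D$ has a strictly proper rule, the closure of $\mathcal Z$ has $\mu$-measure zero.*

PROOF. Let $G$ be the value function. Let $N_i$ be the set of interior reports that minimize $G$ among interior reports with the same rows other than $i$. Since $G$ is continuous in the interior, $N_i$ is closed there. By strict convexity it contains at most one report for each choice of the other rows, so it is null by Fubini's theorem. By admissibility, the closure of $\mathcal Z$ lies in the union of the $N_i$ and the boundary of $\mathcal P$. □

To prove existence we must rule out segments with $\delta_\kappa=0$. Call a segment *flat* if every Lipschitz admissible function is constant on it. By Theorem 4.1 and Lemma 4.1, $\delta_\infty(P,Q)=0$ implies that $[P,Q]$ is flat.

The same conclusion follows from $\delta_1(P,Q)=0$ if all positive probabilities used by $D$ are at least some $\beta>0$. Indeed, let $G$ be admissible and $C$-Lipschitz. Given reports $U$ and $W$, let $U'$ agree with $U$ on $\sigma(U)$ and with $W$ elsewhere. Then

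$$G(U)\le G(U')\le G(W)+(C/\beta)\|W-U\|_U,$$

so $G$ is the value function of a bounded proper rule.

The next lemma confines flat segments.

**LEMMA 5.1.** *Let $\mathcal Y$ be the closure of $\mathcal Z$, let $J$ be a flat segment, and let $G$ be Lipschitz and admissible. If $\ell$ is affine, $\ell\le G$ on $\mathcal Y$, and $\ell=G$ on $J$, then $J$ lies in the convex hull of the contact set $\{P\in\mathcal Y:\ell(P)=G(P)\}$.*

PROOF. The contact set is compact. If a point of $J$ lies outside its convex hull, some affine function $a$ is positive at that point and negative on the contact set. After a small perturbation, $a$ is also nonconstant on $J$.

On the compact set $\mathcal Y\cap\{a\ge0\}$, the continuous function $G-\ell$ is positive. Hence $\ell+\eta a\le G$ on $\mathcal Y$ for small $\eta>0$. The Lipschitz convex function $\max(G,\ell+\eta a)$ is at least $G$ everywhere and equals $G$ on $\mathcal Z$, so it is admissible. On $J$ it is a constant plus $\eta\max(a,0)$, which contradicts flatness. □

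**COROLLARY 5.2.** *Suppose $\mathcal Z$ is closed and every report in $\mathcal Z$ has the same support $b$. Let $P_b$ denote the rows of $P$ in $b$. Then $D$ has a strictly proper rule if and only if $P\mapsto P_b$ is one-to-one on $\mathcal Z$.*

PROOF. Two reports in $\mathcal Z$ with the same rows in $b$ both move silently to their midpoint, which proves necessity. Conversely, $G(P)=\|P_b\|^2$ is admissible, so $P_b$ has a constant value $y$ on any flat segment. Apply Lemma 5.1 with $\ell(P)=2\,y:P_b-\|y\|^2$. The contact set has at most one point, so its convex hull contains no segment. □

Thus an action can be dropped along the graph of any continuous function of the other rows, however rough. The corollary also shows that the second example of Section 4 has no finite obstruction. If only finitely many of its exceptional reports are kept, a strictly proper rule exists.

When different actions are dropped at different reports, the answer can depend on the geometry. In the next result, $x$ and $y$ are the two success probabilities minus $\frac12$.

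**COROLLARY 5.3.** *Let $n=m=2$, and let $a,b$ be real with $ab\ne1$. Suppose $D$ takes action 1 on the line $y=ax$, takes action 2 on the line $x=by$ away from the origin, and has full support elsewhere. Then $D$ has a strictly proper rule if and only if $|ab|<1$.*

PROOF. Suppose $|ab|\ge1$. For small $x\ne0$, the steps

$$(x,ax)\to(x,x/b)\to(x/(ab),x/b)$$

are silent and return to the first line. If $|ab|>1$, repeating them steers both $(x,ax)$ and $(-x,-ax)$ toward the origin. If $ab=-1$, they cycle through the four reports $(\pm x,\pm ax)$, so both $(x,ax)$ and $(x,-ax)$ can reach $(x,0)$. In either case condition 3 of Theorem 4.1 fails.

If $|ab|<1$, choose $\theta>|b|$ with $\theta|a|<1$. Then $G=\max(x^2,\theta^2y^2)$ is admissible. Let $(x_0,y_0)$ be the midpoint of a flat segment, and suppose $x_0^2\ge\theta^2y_0^2$. The other case is symmetric. Since $G$ is constant on the segment, $x=x_0$ throughout it. For $\ell=2x_0x-x_0^2$, the only possible contact point is $(x_0,ax_0)$. This contradicts Lemma 5.1. □

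## 6. QUASI-STRICT PROPERNESS

By Corollary 5.1, a decision maker who often rules out actions must settle for less than strict properness. We first determine exactly which losses can be imposed. For a margin $w$ and $B\in(0,\infty]$, let

$$\Gamma_B(w)=\sup_{\mathbf X}\Big\{\mathbb E\sum_{t<T}w(X_{t+1},X_t)-B\,e(\mathbf X)\Big\},$$

where the supremum is over paths from all starting reports.

**THEOREM 6.1.** *For any $D$ and any margin $w$, a regular rule with $L\ge w$ exists if and only if $\Gamma_\infty(w)<\infty$. In that case, the least value of $\sup G-\inf G$ among such rules is $\Gamma_\infty(w)$. A bounded rule with $L\ge w$ exists if and only if $\Gamma_B(w)<\infty$ for some finite $B$.*

PROOF. Given such a rule, Lemma 4.1 and (7) yield $\Gamma_B(w)\le\sup G-\inf G$ for the appropriate $B$. This is finite, because a finite convex function on a polytope is bounded.

Conversely, suppose $\Gamma_B(w)<\infty$. Let $U(Q)$ be the same supremum restricted to paths from $Q$, so that $0\le U\le\Gamma_B(w)$. Stepping from $Q$ to a random report $X$ and continuing nearly optimally gives

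$$U(Q)\ge\mathbb E[w(X,Q)+U(X)]-B\|\mathbb EX-Q\|_Q.$$

So $G=-U$ satisfies (3), and Lemma 4.1 applies. □

Let $W$ be a set of ordered pairs of distinct reports. Let $N_W(\mathbf X)$ be the expected number of times $t$ with $(X_{t+1},X_t)\in W$. Call $W$ *transient* if, for some constant $C$, every silent path has $N_W\le C$. Call it *strongly transient* if, for some $C$, every path has $N_W(\mathbf X)\le C(1+e(\mathbf X))$.

**COROLLARY 6.1.** *An arbitrary decision rule has a quasi-strictly proper rule if and only if $\{(P,Q):\|P-Q\|_Q>0\}$ is a countable union of transient sets. It has a bounded one if and only if this set is a countable union of strongly transient sets.*

PROOF. Given the scoring rule, let $W_k$ consist of the pairs in this set with $L\ge1/k$, and apply Theorem 6.1 to $w=\mathbf 1_{W_k}/k$. Conversely, given sets $W_k$ with constants $C_k\ge1$, put $w=\sum_{k\ge1}2^{-k}\mathbf 1_{W_k}/C_k$. This margin is positive on their union. It satisfies $\Gamma_\infty(w)\le1$ in the transient case and $\Gamma_1(w)\le1$ in the strongly transient case. □

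For continuous decision rules, the condition reduces to one about midpoints.

**COROLLARY 6.2.** *Let $\kappa\in\{1,\infty\}$, and suppose each set $\{P:D_i(P)>0\}$ is open in $\mathcal P$. The following are equivalent:*

1. *Some rule in $\mathcal S_\kappa$ is quasi-strictly proper.*
2. *$S^\kappa$ is quasi-strictly proper.*
3. *Whenever $\delta_\kappa(P,Q)=0$, the reports $P$ and $Q$ agree in the rows $\sigma((P+Q)/2)$.*

PROOF. Suppose 1 holds and $\delta_\kappa(P,Q)=0$. By Theorem 4.1 and Lemma 4.2, $L(P,M)=0$ at the midpoint $M$, which gives 3.

Suppose 3 holds, and $L(P,Q)=0$ under $S^\kappa$ for some $P\ne Q$. Then $G_\kappa$ is affine on $[P,Q]$. Choose $P'\ne Q$ on this segment so close to $Q$ that $\sigma((P'+Q)/2)\supseteq\sigma(Q)$. By (2), $\delta_\kappa(P',Q)=0$. Hence $P'$, and therefore $P$, agrees with $Q$ on $\sigma(Q)$. This proves 2, which implies 1. □

In general, it is not enough to examine one misreport at a time.

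**PROPOSITION 6.1.** *There is a decision rule with $n=m=2$ that has no quasi-strictly proper rule, although for each $Q$ some proper rule has $L(P,Q)>0$ for all $P$ with $\|P-Q\|_Q>0$.*

PROOF. Let $E$ be the middle-thirds Cantor set of $[\frac14,\frac34]$, and put $\tau(x)=\frac12+\operatorname{dist}(x,E)$. At success probabilities $(x,y)$, take action 1 if $y<\tau(x)$ and toss a fair coin otherwise.

Fix $Q=(a,b)$. If $b<\tau(a)$, a proper rule with value function $x^2$ has the stated property. If $b\ge\tau(a)$, the function $G=\max(|x-a|,\,y-b)$ is admissible, because $\tau$ is 1-Lipschitz. Take a proper rule with this value function, and choose its scores at $Q$ so that $V((x,y),Q)=(y-b)/2$. This affine function is strictly below $G$ except at $Q$, as required.

Now suppose a quasi-strictly proper rule exists, with value function $G$. By admissibility, $G(x,y)=\varphi(x)$ for $y<\tau(x)$, where $\varphi=G(\cdot,0)$ is convex. For $a\in E$, the report $(a,\frac12)$ is interior and has full support. Since $G$ is continuous there, we can write

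$$V\big((x,y),(a,\tfrac12)\big)=\varphi(a)+s_a(x-a)+k_a(y-\tfrac12).$$

A positive loss at the belief $(a,0)$ forces $k_a>0$. Letting $y$ increase to $\tau(x)$, properness gives

$$\varphi(x)\ge\varphi(a)+s_a(x-a)+k_a\operatorname{dist}(x,E).$$

In particular, $s_a$ is a subgradient of $\varphi$ at $a$. Between any two points $a<a'$ of $E$ there is an $x$ with $\operatorname{dist}(x,E)\ge(a'-a)/6$, namely the center of the first removed interval that separates them. Since $\varphi(x)-\varphi(a)\le s_{a'}(x-a)$, it follows that $s_{a'}-s_a\ge k_a/6$.

As $E$ is uncountable, infinitely many $k_a$ exceed some positive constant. The subgradients of $\varphi$ on $[\frac14,\frac34]$ are then unbounded. This is impossible for a finite convex function on $[0,1]$. □

## 7. DISCUSSION: DECIDING EXISTENCE

Our conditions involve paths of arbitrary length. One might hope for a finite test when the decision rule has a finite description. We show that none exists.

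Call a two-action decision rule *linear* (or *quadratic*) if it chooses among action 1, action 2, and a fair coin on regions given by finite Boolean combinations of rational polynomial inequalities of degree at most one (or two).

**THEOREM 7.1.** *Let $n=2$ and $m=24$.*

*(a) It is undecidable whether a linear decision rule has a strictly proper regular scoring rule.*

*(b) It is undecidable whether a quadratic decision rule has a strictly proper bounded scoring rule.*

*Both statements also hold for quasi-strict properness.*

We reduce from the emptiness problem for probabilistic automata. An instance consists of rational row-stochastic $20\times20$ matrices $A_0,A_1$, a standard unit row vector $\alpha$, and a standard unit column vector $f$. Put $\lambda=1/20$. For a binary word $v$, let $A_v$ be the corresponding matrix product, and call $v$ *accepted* if $\alpha A_vf>\lambda$. Whether some word is accepted is undecidable (Rote [15, Theorem 6], following Hirvensalo [7]). Adding a step that restarts the automaton is an idea used by Blondel and Tsitsiklis [1].

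PROOF. We may assume that no word of length at most one is accepted, since this can be checked directly.

*The decision rule.* Identify $\Delta(\mathcal O)$ with $K=\{x\in\mathbb R_+^{23}:\sum_jx_j\le46\}$ by scaling the first 23 probabilities. Write $x=(t,c,r,u)$, where $u\in\mathbb R^{20}$. The coordinate $t$ is a step size, $c$ stores the letters to be read, $r$ is a clock, and $u$ is the state of the automaton. Set $\rho=1$ for part (a) and $\rho=t$ for part (b).

For $a\in\{0,1,2\}$, let $K_a\subset K$ be defined by

$$0<t\le1,\qquad 2a\rho\le5c\le(2a+1)\rho,\qquad r\le\rho,\qquad \textstyle\sum_ju_j=\rho,$$

and, when $a=2$, by the further condition $uf-\lambda\rho=r+\rho t$. These three sets are disjoint. On their union define

$$\Phi(x)=\begin{cases}(t,\ 5c-2a\rho,\ r+\rho t,\ uA_a)&x\in K_a,\ a\in\{0,1\},\\ (t,\ 5c-4\rho,\ 0,\ \rho\alpha)&x\in K_2.\end{cases}$$

All coordinates of $x$ and $\Phi(x)$ lie in $[0,2\rho]$, so $\Phi(x)\in K$.

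At the report $(x,y)$, the rule $D$ takes action 1 if $y=\Phi(x)$. Failing that, it takes action 2 if $x=\Phi(y)$. Otherwise it tosses a coin. This rule is linear in (a) and quadratic in (b). The following two claims prove the theorem.

*Claim 1: if a word is accepted, there is no quasi-strictly proper regular rule.* Let $v=a_1\cdots a_k$ be accepted, so $k\ge2$. Put $t=(\alpha A_vf-\lambda)/(k+1)$. Set $a_{k+1}=2$ and extend the letters with period $k+1$. For $0\le j\le k$, let

$$x_j=\Big(t,\ \ \rho\sum_{l\ge1}2a_{j+l}5^{-l},\ \ j\rho t,\ \ \rho\,\alpha A_{a_1}\cdots A_{a_j}\Big).$$

These points are distinct, $x_j\in K_{a_{j+1}}$, and $\Phi(x_j)=x_{j+1}$ with indices modulo $k+1$.

The report $R_j=(x_j,x_{j+1})$ has support $\{1\}$. Since $k+1\ge3$, the report $R'_j=(x_{j+2},x_{j+1})$ has support $\{2\}$ and differs from $R_j$. The value function $G$ of any proper rule therefore satisfies

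$$G(R_{j+2})\le G(R'_j)\le G(R_j).$$

By periodicity these are equalities. Admissibility at $R'_j$ and convexity now make $G$ constant on $[R_j,R'_j]$. By Lemma 4.2, $L(R_j,M)=0$ at the midpoint $M$. The first row of $M$ is not $\Phi(x_{j+1})$, so $1\in\sigma(M)$. It is not $x_j$ either, so quasi-strict properness fails.

*Claim 2: if no word is accepted, there is a strictly proper rule, which in (b) is bounded.* Define

$$g(x)=-r+\sup_v\,\max(uA_vf-\lambda\rho,\ 0),$$

where $v$ ranges over all binary words, including the empty one. This function is convex and Lipschitz on $\mathbb R^{23}$. On the domain of $\Phi$ it satisfies

$$g(\Phi(x))\le g(x)-\rho t\le g(x)-t^2. \tag{8}$$

Indeed, on $K_0\cup K_1$ the clock advances by $\rho t$ and the supremum cannot increase. On $K_2$, the empty word gives $g(x)\ge\rho t$, while $g(\Phi(x))=0$ because no word is accepted.

By (8), $\Phi$ has no cycles, so $D$ is symmetric in the two actions. Also, if $\varphi$ is convex and Lipschitz on $K$ with $\varphi\circ\Phi\le\varphi$, then

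$$G_\varphi(x,y)=\max(\varphi(x),\varphi(y))$$

is Lipschitz and admissible.

Suppose the claim fails. By Theorem 4.1, some segment $J$ has $\delta_\kappa=0$, with $\kappa=\infty$ in (a) and $\kappa=1$ in (b). As shown in Section 5, $J$ is flat. Lemma 5.1 with $G=\ell=0$ places $J$ in the convex hull of $\mathcal Y$. Thus the two rows have the same $t$-coordinate on $J$. Taking $\varphi=t$ shows that this coordinate has a constant value $t_0$.

We check that $t_0>0$. In (b), the only point of that convex hull with $t=0$ is the origin. In (a), consider the function that equals $1+\|P\|^2$ on the face where both rows have $t=0$, and equals zero elsewhere. It is convex and nonnegative, and it vanishes on $\mathcal Z$, so it is admissible. By Theorem 4.1 it is constant on $J$. Hence $J$ does not lie in that face.

Choose $\varepsilon>0$ with $\varepsilon\max_K\|x\|^2<t_0^2/4$, and let $\psi=g+\varepsilon\|x\|^2$. This function is strictly convex. By (8), $\psi(\Phi(x))<\psi(x)$ when $t\ge t_0/2$. Put

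$$\varphi(x)=\max\{\psi(x),\ C(3t_0/4-t)\},\qquad\text{where } Ct_0/4>\max_K|\psi|.$$

On $K$, this function depends only on $t$ when $t\le t_0/2$, and it equals $\psi$ when $t=t_0$. Since $\Phi$ preserves $t$, we have $\varphi\circ\Phi\le\varphi$. Therefore $G_\varphi$ is constant on $J$.

Let $(x_0,y_0)$ be the midpoint of $J$, and assume by symmetry that $\psi(x_0)\ge\psi(y_0)$. Strict convexity of $\psi$ forces $x=x_0$ on $J$. Let $\ell(x)$ be an affine function supporting $\psi$ at $x_0$, and apply Lemma 5.1 to $G_\varphi$ and $\ell$.

Any contact point has the form $(x_0,y)$ with $\psi(y)\le\psi(x_0)$. It lies in $\mathcal Z$, because each $K_a$ is closed in $\{t>0\}$ and $\Phi$ is continuous on it. It cannot satisfy $x_0=\Phi(y)$, since that would give $\psi(y)>\psi(x_0)$. So $y=\Phi(x_0)$, and there is at most one contact point. This contradicts Lemma 5.1. □

The linear reduction uses a discontinuous value function, which no bounded rule has. One case therefore remains.

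**OPEN PROBLEM 1.** *Is it decidable whether a linear decision rule has a bounded strictly proper scoring rule?*

## 8. CONCLUSION

Chen and Kash reduced strict properness to the search for a suitable strictly convex function. For finitely many actions and outcomes, we have shown that this search needs only one candidate, the mean squared steering distance. It succeeds unless two distinct reports both have steering distance zero to their midpoint. This resolves their Open Problem 1 for all decision rules, and charging paths for their exposure gives the answer for bounded payments. The same paths determine which losses can be imposed on a dishonest expert and when quasi-strict properness is possible. The conditions can be evaluated explicitly for some families of decision rules, but no algorithm evaluates them in general.
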